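# Multi-stage Moving Target Defense against Informed Attackers: Near-optimal Placement of Protected Meters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage moving target defense (MMTD) runs $k$ short reactance perturbations to expose false data injection (FDI) attacks. It fails against an attacker who knows the schedule and recomputes the false data at every stage. This paper asks how few flow meters must be protected to defeat such an attacker. We use the noiseless DC model on $n+1$ buses, with all line flows metered, generic base reactances, and injections that stay constant during the stages. Without perturbations, $n$ protected meters are needed. With perturbation devices on every line, the number lies between $n/(k+1)$ and $\lceil 6n/(k+1)\rceil$ on every 3-connected planar grid. Our main result is a polynomial-time algorithm that protects at most six times the optimal number of meters, for every topology, every device deployment and every $k$. The factor is five if the devices cover a spanning tree. With devices on every line, the exact optimum can be found in randomized polynomial time for $k=1$ and is NP-hard for each $k\ge2$. If meters also have unequal costs, the best approximation ratio is $(1+o(1))\ln k$ unless P = NP.

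## I. Introduction

FDI attacks corrupt state estimation while passing bad data detection (BDD) [1]. One countermeasure is to protect meters against tampering, but $n$ meters are then needed [2]. Another is moving target defense (MTD), which changes line reactances using distributed flexible AC transmission system (D-FACTS) devices. Wang et al. [3] proposed MMTD, in which several perturbations, each lasting a few seconds, precede the economic setting. Two problems remain.

1) **The attacker is assumed to stand still.** The guarantee in [3] concerns one attack vector, kept through all stages. An attacker who obtains the schedule can pass BDD in each stage separately.

2) **The cost of stopping such an attacker is unclear.** Some meters must be protected. The classical count of $n$ ignores the extra information that the stages provide.

The short duration of MMTD, introduced in [3] to save power losses, offers a remedy. Loads barely change within seconds, so the attacker must report the same false injections in every stage. A protected meter then tests those injections once per stage. The contributions, all in the model stated in the abstract, are as follows.

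- We determine the smallest attack space for any protected set, deployment and number of stages. An optimal schedule uses each device at most once (Theorem 1).
- We give a placement algorithm whose approximation ratio is a constant, independent of the grid and of $k$ (Theorem 2). The standard greedy analysis gives only a logarithmic ratio.
- Under full deployment, we determine for which $k$ exact placement is NP-hard, and show that unequal costs make the logarithm unavoidable unless P = NP (Theorems 3 and 4).
- Under full deployment, we show that $k$ stages reduce the number of protected meters by a factor of order $k$ on 3-connected planar grids, for $k\le n$ (Theorem 5).

Section II gives preliminaries and related work, and Section III explains the basic idea. Section IV computes the detection capability. Section V treats placement, Section VI discusses particular grids, and Section VII concludes.

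## II. Preliminaries

### A. FDI Attacks and Moving Target Defense

The grid is a connected graph without self-loops, with $n+1\ge2$ buses and line set $E$. Let $\mathbf A$ be its line–bus incidence matrix with the reference column removed. Subscripts that are line sets select rows and columns.

Stage $0$ uses the base reactances $\mathbf x_0$. Stages $1,\dots,k$ use positive reactances $\mathbf x_i$ that differ from $\mathbf x_0$ only on the set $D$ of lines with D-FACTS devices. Put

$$\mathbf B_i=\operatorname{diag}(\mathbf x_i)^{-1},\qquad \mathbf H_i=\mathbf B_i\mathbf A,\qquad \boldsymbol\Lambda_i=\mathbf A^{\mathsf T}\mathbf B_i\mathbf A,\qquad K=k+1 .$$

We always assume $k\ge1$. An attack $\mathbf a_i$ on the flows of stage $i$ passes BDD exactly when $\mathbf a_i=\mathbf H_i\mathbf c_i$ for some $\mathbf c_i\in\mathbb R^n$.

For $Z\subseteq E$, write $\bar Z=E\setminus Z$ and

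$$r(Z)=\operatorname{rank}\mathbf A_Z,\qquad \lambda(Z)=r(Z)+r(\bar Z)-n .$$

Thus $r(Z)$ is the size of a largest forest in $Z$, and $\lambda$ is the usual connectivity function. It is nonnegative and submodular, with $\lambda(Z)=\lambda(\bar Z)$ and $\lambda(\{e\})\le1$. It vanishes exactly on unions of blocks, where a block is a maximal 2-connected subgraph or a single-line cut.

We use three standard facts [12].

- Two matroids on a set $S$ have a largest common independent set of size $\min_X[r_1(X)+r_2(S\setminus X)]$. Their smallest common spanning set has size $r_1(S)+r_2(S)$ minus this number.
- The union of $k$ copies of a matroid has rank function $X\mapsto\min_{X'\subseteq X}[\,|X\setminus X'|+k\,r_1(X')]$.
- The minimizers of a submodular function are closed under union.

The associated optimization problems, including finding the largest minimizer, are solvable in polynomial time.

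### B. Related Work

Bobba et al. [2] showed that, in a single configuration, the protected meters must by themselves make the grid observable. MTD studies mostly consider attacks built from outdated or incomplete knowledge of the reactances [3]–[5], [7], or hide the perturbations from the attacker [6]. Here the attacker knows everything.

Coupling measurements through constant loads is the idea behind the grid probing of Bhela, Kekatos and Veeramachaneni [8]. They vary inverter injections in the AC model, give sufficient matching conditions for a given placement, and remark that reconfiguration could also serve as a probe. Our rank calculation follows the matroid approach to network solvability [13].

The closest algorithmic work is that of Guillory and Bilmes [9]. They seek a small set that meets every set whose size is large relative to a symmetric submodular function. They obtain a logarithmic ratio through Wolsey's submodular cover theorem [11]. Simultaneous source location [10] is a related flow problem. We use the potential function of [9]. The new step is Lemma 3, which uses the symmetry of $\lambda$ to remove the overlaps behind the logarithm.

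## III. Basic Idea

### A. Case Study

Take the 3-bus ring of [3], with its lines oriented around the ring. Protect the meter on line 1 and perturb line 2 once, from $x_2$ to $x_2'$.

If the two reports imply the same injections, the two attack vectors differ by a circulation. This circulation vanishes on line 1, so both attacks equal some $(0,a_2,a_3)$. BDD requires $x_2a_2+x_3a_3=0$ and $x_2'a_2+x_3a_3=0$, so the attack is zero. One protected meter has done the work of two, although the attacker knows $x_2'$.

### B. Framework

Let $P\subseteq E$ be the set of lines with protected meters, and put $N=P\cup D$. The attacker knows the grid, the injections and the schedule. It can rewrite every unprotected meter in every stage, but cannot alter the device settings.

The true injections are unknown to the operator and equal in all stages. The operator runs BDD in each stage and checks that the reported flows imply the same injections throughout. An attack is therefore undetected exactly when

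$$\mathbf a_i=\mathbf H_i\mathbf c_i,\qquad \boldsymbol\Lambda_i\mathbf c_i=\boldsymbol\Lambda_0\mathbf c_0,\qquad \mathbf A_P\mathbf c_i=\mathbf 0\qquad(0\le i\le k).\tag{1}$$

Two questions arise. Which sets $P$ allow a schedule that leaves only the zero attack? How can a small such set be found?

## IV. Detection Capability

### A. The Metric

A solution of (1) is determined by $\mathbf c=\mathbf c_0$. Following [3], we write *DoA* for the dimension of the attack space, here the solution space of (1).

Let $\mathbf Y=\mathbf A\boldsymbol\Lambda_0^{-1}\mathbf A^{\mathsf T}$. For disjoint $Q,S\subseteq E$, put

$$\kappa(Q,S)=\min\{\lambda(Z):S\subseteq Z\subseteq\bar Q\}.$$

**Lemma 1.** For every $\mathbf x_0$, $\operatorname{rank}\mathbf Y_{QS}\le\kappa(Q,S)$. Outside a proper algebraic set of vectors $\mathbf x_0$, equality holds for all disjoint $Q,S$. We call these remaining $\mathbf x_0$ *generic*.

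*Proof.* For $\mathbf u\in\mathbb R^Z$, let $\mathbf c=\boldsymbol\Lambda_0^{-1}\mathbf A_Z^{\mathsf T}\mathbf u$. Then $\mathbf Y_{\bar ZZ}\mathbf u=\mathbf A_{\bar Z}\mathbf c$ and

$$\mathbf A_{\bar Z}^{\mathsf T}\mathbf B_{0,\bar Z}\mathbf A_{\bar Z}\mathbf c=\mathbf A_Z^{\mathsf T}(\mathbf u-\mathbf B_{0,Z}\mathbf A_Z\mathbf c).$$

This vector lies in the row spaces of both $\mathbf A_Z$ and $\mathbf A_{\bar Z}$, whose intersection has dimension $\lambda(Z)$. It determines $\mathbf A_{\bar Z}\mathbf c$, because $\mathbf B_0$ is positive. Hence $\operatorname{rank}\mathbf Y_{\bar ZZ}\le\lambda(Z)$, which gives the inequality.

Let $F$ be a smallest set with $r(F\cup Q)=r(F\cup S)=n$. It is a forest, and matroid intersection gives

$$|F|=\max_X\,[\,2n-r(X\cup Q)-r(\bar X\cup S)\,].$$

For $Z=(\bar X\cup S)\setminus Q$, the two ranks sum to at least $n+\lambda(Z)\ge n+\kappa(Q,S)$. So $t=n-|F|\ge\kappa(Q,S)$.

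Extend $F$ to spanning trees by $t$-element sets $Q'\subseteq Q$ and $S'\subseteq S$. Apply the Cauchy–Binet formula to $\det(\boldsymbol\Lambda_0+s\mathbf A_{S'}^{\mathsf T}\mathbf A_{Q'})$ and take the coefficient of $s^t$:

$$\det\boldsymbol\Lambda_0\,\det\mathbf Y_{Q'S'}=\sum_{|F'|=n-t}\det\begin{bmatrix}\mathbf A_{F'}\\ \mathbf A_{Q'}\end{bmatrix}\det\begin{bmatrix}\mathbf A_{F'}\\ \mathbf A_{S'}\end{bmatrix}\prod_{e\in F'}x_{0,e}^{-1}.$$

The monomials are distinct, and that of $F$ has a nonzero coefficient. There are only finitely many pairs $Q,S$, so the lemma follows. ∎

### B. The Smallest Attack Space

**Theorem 1.** Put

$$d=n-\min_{Z\subseteq\bar P}\,[\,r(N\setminus Z)+k\lambda(Z)\,].\tag{2}$$

Every $k$-stage schedule has $DoA\ge d$, for every $\mathbf x_0$.

If $\mathbf x_0$ is generic, one can compute in polynomial time disjoint sets $D_1,\dots,D_k\subseteq D\setminus P$, with union $I$, that have the following property. Perturbing exactly $D_i$ in stage $i$, by any nonzero amounts, leaves the attack space $\ker\mathbf A_{P\cup I}$, of dimension $d$. No schedule attains $d$ with fewer than $|I|$ devices.

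*Proof.* Suppose a setting with matrix $\boldsymbol\Lambda$ changes the susceptances only on $S$, by the diagonal matrix $\boldsymbol\Delta$. If $\boldsymbol\Lambda\mathbf c'=\boldsymbol\Lambda_0\mathbf c$, then

$$\mathbf A\mathbf c'=\mathbf A\mathbf c-\mathbf Y_{ES}\mathbf u,\qquad \mathbf u=\boldsymbol\Delta\mathbf A_S\mathbf c'.\tag{3}$$

*(Lower bound.)* Fix $Z\subseteq\bar P$ and let $\mathbf c\in\ker\mathbf A_{N\setminus Z}$. For each $i\ge1$, apply (3) to the setting that equals $\mathbf x_i$ on $Z$ and $\mathbf x_0$ elsewhere. This gives $\mathbf c_i'$ and $\mathbf u_i$, both linear in $\mathbf c$.

Impose $\mathbf Y_{\bar ZZ}\mathbf u_i=\mathbf 0$ for all $i$. By Lemma 1, this amounts to at most $k\lambda(Z)$ independent conditions on $\mathbf c$. They imply $\mathbf A_{N\setminus Z}\mathbf c_i'=\mathbf 0$. Perturbing the lines of $D\setminus Z$ therefore has no effect on $\mathbf c_i'$, so $\boldsymbol\Lambda_i\mathbf c_i'=\boldsymbol\Lambda_0\mathbf c$. Since $P\subseteq N\setminus Z$, (1) holds. Hence $DoA\ge n-r(N\setminus Z)-k\lambda(Z)$.

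*(Schedule.)* Consider two matroids on $D'=D\setminus P$. The first has rank function $r_1(X)=r(P\cup X)-r(P)$. The second is the union of $k$ copies of the column matroid of $\mathbf Y_{PD'}$, whose rank function is $\kappa(P,\cdot)$ by Lemma 1.

Let $I$ be a largest common independent set. For some $S\subseteq X\subseteq D'$,

$$|I|=r_1(D'\setminus X)+|X\setminus S|+k\kappa(P,S)\ge r_1(D'\setminus S)+k\kappa(P,S).$$

Choosing $Z$ that attains $\kappa(P,S)$ gives

$$r(P\cup I)=r(P)+|I|\ge r(N\setminus Z)+k\lambda(Z)\ge n-d.$$

Partition $I$ into sets $D_i$ such that each $\mathbf Y_{PD_i}$ has full column rank. For an undetected attack, (1) and (3) give $\mathbf Y_{PD_i}\mathbf u=\mathbf 0$ in stage $i$. So $\mathbf u=\mathbf 0$, $\mathbf c_i=\mathbf c$ and $\mathbf A_{D_i}\mathbf c=\mathbf 0$. The attack space thus lies in $\ker\mathbf A_{P\cup I}$, which has dimension at most $d$. The lower bound forces equality.

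Finally, a schedule that uses only the devices $I'$ misses all of $\ker\mathbf A_{P\cup I'}$. So it needs $|I'|\ge n-d-r(P)=|I|$. ∎

### C. Conditions for Completeness

**Definition 1.** The set $P$ is *complete* if $d=0$. The smallest size of a complete set is $\mu_k(D)$, and $\mu_k=\mu_k(E)$.

Completeness depends only on the graph and on $P,D,k$. Under full deployment it reads

$$r(Z)\le K\lambda(Z)\quad\text{for all }Z\subseteq\bar P.\tag{4}$$

Taking $Z=\bar P$ and $Z=\varnothing$ in (2), and noting that $d$ cannot increase when $D$ grows, we obtain

$$\mu_k(D)\ge\mu_k\ge n/K,\qquad \mu_k(D)\ge n-r(D).\tag{5}$$

**Corollary 1.** For $k\ge n-1$, the set $P$ is complete if and only if $P\cup D$ contains a spanning tree and every block contains a line of $P$.

*Proof.* Necessity follows by taking $Z$ in (2) to be empty or an unprotected block. Conversely, the only $Z\subseteq\bar P$ with $\lambda(Z)=0$ is then the empty set. Every other $Z$ contributes at least $1+k\ge n$. ∎

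With enough stages, a single protected meter therefore secures a 2-connected grid whose devices cover a spanning tree. For a limited number of stages, the position of the meters matters.

## V. Placement of Protected Meters

### A. Search Algorithm

Choose a spanning tree $T$ containing a maximal forest of $D$, and define

$$w(X)=|T\cap X|,\qquad g(X)=w(X)+K\lambda(X).$$

Let $\operatorname{cl}(P)$ be the largest minimizer of $g$ among the supersets of $P$. By submodularity, $P\subseteq P'$ implies $\operatorname{cl}(P)\subseteq\operatorname{cl}(P')$. Also $\operatorname{cl}(\operatorname{cl}(P))=\operatorname{cl}(P)$ and $g(\operatorname{cl}(P))\le g(E)=n$. We write $P+e$ for $P\cup\{e\}$.

**Algorithm 1: Placement of protected meters**

1. *Large gains.* Start with $P=\varnothing$. While some line $e$ satisfies
$$g(\operatorname{cl}(P+e))\ge g(\operatorname{cl}(P))+K\quad\text{or}\quad\lambda(\operatorname{cl}(P+e))<\lambda(\operatorname{cl}(P)),$$
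add it to $P$. Call the result $P_0$, and put $Q=\operatorname{cl}(P_0)$ and $\ell=\lambda(Q)$. If $Q=E$, go to Step 4.

2. *Overlaps.* List the distinct inclusion-maximal sets among $\operatorname{cl}(P_0+e)$, $e\notin Q$, as *regions* $R_j=\operatorname{cl}(P_0+e_j)$. Let $U_j$ be the largest minimizer of $\lambda$ subject to $Q\subseteq U_j\subseteq R_j\setminus\{e_j\}$. Call a line of $T\setminus Q$ *shared* if it lies in two regions or in some $U_j$. Choose an inclusion-minimal index set $J$ whose regions contain all shared lines. Add $e_j$ to $P$ for each $j\in J$, and put $Q_1=Q\cup\bigcup_{j\in J}R_j$.

3. *Small cells.* Call the nonempty sets $C_j=(T\cap R_j)\setminus Q_1$ *cells*. Call $F\subseteq T\setminus Q_1$ *independent* if $|F\cap Z|\le K\lambda(Z)$ for all $Z\subseteq\bar Q_1$. Starting from $F=\varnothing$, scan the cells in order of nondecreasing size, and add each line that keeps $F$ independent. Add $e_j$ to $P$ whenever $C_j\not\subseteq F$.

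4. *Completion.* Add $T\setminus D$ to $P$ and compute the set $I$ of Theorem 1. Add to $P$ a smallest set of lines that makes $P\cup I$ connect all buses.

Each step uses polynomially many submodular minimizations or matroid computations.

**Theorem 2.** For every grid, deployment $D$ and $k\ge1$, Algorithm 1 returns a complete set with

$$|P|\le\mu_k+\frac{4n}{k+1}+n-r(D).$$

In particular, $|P|\le6\mu_k(D)$. If $D$ contains a spanning tree, then $|P|\le5\mu_k$.

The proof takes three lemmas, one for each of the first three steps.

**Lemma 2.** Step 1 ends with $|P_0|\le 2n/K-\ell$ and $\ell\le n/K$. Every region satisfies $\lambda(R_j)=\ell$ and $w(R_j\setminus Q)<K$. Moreover:

(a) If $Q\subseteq R\subseteq R_j$, then $\lambda(R)\ge\ell$. The inequality is strict if $e_j\in R$ and $T\cap R_j\not\subseteq R$.

(b) If $Q\subseteq X$, then $\lambda(X\cup R_j)\le\lambda(X)$ and $\lambda(X\cup U_j)\le\lambda(X)$. The first inequality is strict if $e_j\in X$ and $T\cap R_j\not\subseteq X$.

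*Proof.* Initially $g(\operatorname{cl}(P))=\lambda(\operatorname{cl}(P))=0$. Adding one line raises $g(\operatorname{cl}(P))$ by at most $K+1<2K$. Since $w(\operatorname{cl}(P))$ does not decrease, $\lambda(\operatorname{cl}(P))$ rises by at most one.

Let $h$ additions gain at least $K$, so that $h\le n/K$. Every other addition lowers $\lambda(\operatorname{cl}(P))$. Hence there are at most $h-\ell$ others, which proves the first two bounds.

The stopping rule gives $\lambda(R_j)\ge\ell$ and $w(R_j\setminus Q)+K(\lambda(R_j)-\ell)<K$. This proves the statement on regions.

In (a), $g(R)\ge g(Q)$ and $w(R\setminus Q)<K$ give $\lambda(R)\ge\ell$. In the strict case, use $g(R)\ge g(R_j)$ and $w(R)<w(R_j)$. In particular, $\lambda(U_j)=\ell$. Part (b) follows from (a) and

$$\lambda(X\cup R)\le\lambda(X)+\ell-\lambda(X\cap R),\qquad R\in\{R_j,U_j\}.\qquad ∎$$

The regions cover $E$. Also $e_j\notin R_i$ for $i\ne j$, since otherwise $R_j\subseteq R_i$.

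**Lemma 3.** $|J|+\lambda(Q_1)\le2\ell$.

*Proof.* By minimality of $J$, each $j\in J$ has a shared line $f_j\in R_j$ that lies in no other region indexed by $J$. Put

$$Q'=Q\cup\bigcup_{i\notin J}R_i\cup\bigcup_{i\in J}U_i .$$

Lemma 2(b) gives $\lambda(Q')\le\ell$. For every $j\in J$, the set $Q'$ contains $f_j$, because $f_j$ is shared, and it does not contain $e_j$.

Now pass to the complement, and let $X=Q\cup(E\setminus Q')$. Symmetry and submodularity give $\lambda(X)\le2\ell$. The set $X$ contains every $e_j$ and no $f_j$, for $j\in J$.

Add the regions indexed by $J$ to $X$, one at a time. Just before $R_j$ is added, $e_j$ is present and $f_j$ is absent. So each addition lowers $\lambda$ by at least one, by Lemma 2(b). The final set is $Q_1$, because these regions contain $E\setminus Q'$. ∎

**Lemma 4.** Step 3 adds at most $\mu_k+\lambda(Q_1)$ meters. Afterwards,

$$w(Z)\le K\lambda(Z)\quad\text{for all }Z\subseteq\bar P.\tag{6}$$

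*Proof.* All shared lines lie in $Q_1$. Hence the cells partition $T\setminus Q_1$, and $C_j$ meets neither $U_j$ nor any other region.

Independence means that $|F'|\le K\min\{\lambda(Z):F'\subseteq Z\subseteq\bar Q_1\}$ for all $F'\subseteq F$. The right side is a nondecreasing integer submodular function of $F'$, so the independent sets form a matroid [12]. Give each line of $C_j$ weight $1/|C_j|$. Step 3 is then the matroid greedy algorithm, and $F$ has maximum weight.

*Cells disjoint from $F$.* Let $P^*$ be an optimal set for full deployment. Choose one region containing each line of $P^*$, and let $R^*$ be the union of these regions. Let $F^*$ be the union of the cells whose regions were not chosen.

For $Z\subseteq\bar Q_1$, the set $Z\setminus R^*$ avoids $P^*$ and contains $F^*\cap Z$. By (4) and Lemma 2(b),

$$|F^*\cap Z|\le r(Z\setminus R^*)\le K\lambda(Z\setminus R^*)\le K\lambda(Z).$$

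So $F^*$ is independent. Its weight is at least the number of cells minus $\mu_k$, and hence so is the weight of $F$. Each cell contributes at most one, so at most $\mu_k$ cells are disjoint from $F$.

*Cells partly in $F$.* At any time during the scan, call $Z\subseteq\bar Q_1$ *tight* if $|F\cap Z|=K\lambda(Z)$. Tight sets stay tight and are closed under union. A rejected line lies in a tight set.

We claim that a tight set $Z$ meeting $C_j$ contains $C_j$. Since $|F\cap R_j|<K$,

$$K\lambda(Z\setminus R_j)\ge|F\cap(Z\setminus R_j)|>K(\lambda(Z)-1).$$

With $X=\bar Z$, this says that $\lambda(X\cup R_j)\ge\lambda(X)$. Submodularity then gives $\lambda(X\cap R_j)\le\ell$. The set $X\cap R_j$ contains $Q$ and misses a tree line of $R_j$. By Lemma 2(a), it has $\lambda=\ell$ and omits $e_j$. It therefore lies in $U_j$, which is disjoint from $C_j$. This proves the claim.

Let $Z^*$ denote the largest tight set at a given time. It only grows. After a partly accepted cell is scanned, $Z^*$ contains the whole cell, including newly accepted lines. So $\lambda(Z^*)=|F\cap Z^*|/K$ has strictly increased. This integer never exceeds $|F|/K\le\lambda(Q_1)$. Hence at most $\lambda(Q_1)$ cells are partly accepted.

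*Property (6).* The set $\operatorname{cl}(P)$ contains $Q_1$ and every region whose line $e_j$ was added. Its complement $Z$ thus satisfies $Z\subseteq\bar Q_1$ and $T\cap Z\subseteq F$. Hence $g(\operatorname{cl}(P))=n-w(Z)+K\lambda(Z)\ge n$. So every superset of $P$ has $g\ge n$, which is (6). ∎

*Proof of Theorem 2.* By Lemmas 2–4, the first three steps protect at most

$$(2n/K-\ell)+2\ell+\mu_k\le\mu_k+3n/K$$

meters, and (6) holds. Both statements also hold when $Q=E$.

Step 4 first adds at most $n-r(D)$ meters. Now $T\subseteq N$, so $r(N\setminus Z)\ge n-w(Z)$. By (2) and (6),

$$d\le\max_{Z\subseteq\bar P}\,[\,w(Z)-k\lambda(Z)\,]\le\max_Z w(Z)/K\le n/K .$$

Step 4 then adds $d$ more meters. For generic $\mathbf x_0$, the schedule of Theorem 1 confines attacks to $\ker\mathbf A_{P\cup I}$, and the new meters reduce this space to zero. So the output is complete. The ratios follow from (5). ∎

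### B. Complexity of Optimal Placement

Throughout this subsection, $D=E$.

A *cone* is obtained from a base graph by joining a new bus $o$ to every bus. Call the new lines *spokes*. For a set $W$ of base buses, let $\Gamma(W)$ be its set of neighbors in the base graph outside $W$.

**Lemma 5.** In a cone, if $P$ is complete and no line of $P$ touches $W$, then $|W|\le k|\Gamma(W)|$. Conversely, a set $P$ of spokes is complete if this inequality holds for every such $W$.

*Proof.* Let $Z$ be the set of lines touching $W$. Then $r(Z)=|W|+|\Gamma(W)|$ and $r(\bar Z)=n-|W|$, so (4) gives the inequality.

Conversely, given $Z\subseteq\bar P$, let $W$ be the set of buses not connected to $o$ by $\bar Z$. Then $W$ has no protected spoke, and $n-r(\bar Z)\le|W|$. The set $Z$ contains the spokes of $W$ and all lines between $W$ and $\Gamma(W)$. Therefore

$$K(n-r(\bar Z))\le K|W|\le k(|W|+|\Gamma(W)|)\le k\,r(Z),$$

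which is (4). ∎

To verify the inequality for a given $W$, we *charge* each bus of $W$ to a bus of $\Gamma(W)$, with at most $k$ charges per bus.

**Theorem 3.** An optimal placement for $k=1$ can be found in randomized polynomial time. For every fixed $k\ge2$, computing $\mu_k$ is NP-hard.

*Proof.* *(One stage.)* Associate with each line $e$ the two rows $\mathbf A_e\boldsymbol\Lambda_0^{-1}$ and $\mathbf A_e\boldsymbol\Lambda_1^{-1}$. Then $DoA=0$ exactly when the pairs indexed by $P$ span $\mathbb R^n$. A smallest spanning family of pairs can be found in polynomial time by linear matroid parity [14].

Draw all susceptances of both stages independently and uniformly from $\{1,\dots,2n^2\}$. By Theorem 1, every spanning family is complete. For a fixed optimal set, some $n\times n$ minor is, after clearing denominators, a nonzero polynomial of degree at most $n^2$. By the Schwartz–Zippel lemma, that set spans with probability at least $1/2$.

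*(Hardness.)* We reduce from exact cover by 3-sets [17], with $3q$ elements and $s$ triples. The base graph is built as follows.

- Each element has a *hub*, with $k-1$ leaves and $k+1$ pendant paths of two buses each.
- Each triple has a triangle, whose three buses are joined to the three corresponding hubs, one each.

Form the cone. Call the leaves, paths and triangles *gadgets*. There are $6kq+s$ gadgets, and no line touches two of them. We show that $\mu_k\le3q(k+1)+s-q$ if and only if an exact cover exists.

Suppose a complete set of at most this size exists. Then at least $3q(k-1)+q$ gadgets are *free*, meaning that no protected line touches them. At most $k-1$ leaves and paths at any hub are free. Indeed, $k$ of them contain at least $k+1$ buses and have only one neighbor, contrary to Lemma 5.

Let there be $y$ free triangles, adjacent to $h$ hubs in total, and let $x$ free leaves and paths be attached to these hubs. Then $x\le(k-1)h$, and Lemma 5 gives $x+3y\le kh$. Thus $x+y\le(k-1)h+h/3$, and at most $3q(k-1)+h/3$ gadgets are free. This forces $h=3q$ and equality in both inequalities, so $y=q$. The free triangles form an exact cover.

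Conversely, take an exact cover. In each pendant path, protect the spoke of the first bus, the one next to the hub. In each triangle outside the cover, protect one spoke. This uses $3q(k+1)+s-q$ meters.

Given $W$ with no protected spoke, charge its buses in paths and in protected triangles to the protected bus of the same gadget. The remaining buses form groups of size $k+1$, each consisting of a hub, its leaves and its neighbor in the cover. If the hub is outside $W$, charge the group's members in $W$ to the hub. Otherwise charge them to distinct first buses of its $k+1$ paths. No bus receives more than $\max(k,2)=k$ charges, so Lemma 5 applies. ∎

**Theorem 4.** Give the meters arbitrary nonnegative costs. A complete set within a factor $1+\ln(k+1)$ of the minimum cost can be found in polynomial time. There is a constant $C$ such that, for every sufficiently large fixed $k$, achieving the factor $\ln k-C\ln\ln k$ is NP-hard.

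*Proof.* The function $P\mapsto\min_{X\supseteq P}[r(X)+k\lambda(X)]$ is nondecreasing, integer-valued and submodular. It vanishes at $\varnothing$, is at most $k+1$ on single lines, and reaches its maximum $n$ exactly on complete sets. For such functions, Wolsey's greedy algorithm [11] has ratio at most $\sum_{i=1}^{k+1}1/i\le1+\ln(k+1)$.

Set cover with sets of size at most $k$ is NP-hard to approximate within $\ln k-C\ln\ln k$ [15]. Given an instance, build the following base graph.

- Each element $i$ has a bus $v_i$, with $k$ leaves and one further neighbor $v_i'$.
- Each set $j$ has a bus $s_j$, adjacent to the buses $v_i$ of its elements and to a bus $s_j'$ that has $k-1$ leaves.

In the cone, the spokes of $v_i'$ and $s_j'$ cost zero, and the spokes of $s_j$ cost one. Every other line costs more than the number of sets.

Protect the zero-cost spokes and the spokes of a set cover. Given $W$ with no protected spoke, charge $s_j$ and the leaves of $s_j'$ to $s_j'$ whenever they lie in $W$. If $v_i\notin W$, charge its leaves in $W$ to $v_i$. If $v_i\in W$, charge those leaves to $v_i'$, and charge $v_i$ to a chosen $s_j$ that covers it. By Lemma 5, the placement is complete.

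Conversely, suppose a placement uses no expensive line and its chosen sets miss an element $i$. Let $i$ lie in $\alpha$ sets, which together contain $\beta$ other elements. Let $W$ consist of $v_i$, these $\alpha$ buses $s_j$, the leaves of their neighbors $s_j'$, and the leaves of all $\beta+1$ element buses involved. Then

$$|\Gamma(W)|=\alpha+\beta+1,\qquad |W|=1+k(\alpha+\beta+1).$$

By Lemma 5, the placement is not complete.

A placement that uses an expensive line can be replaced by the cheaper one that chooses all sets. The reduction therefore preserves approximation ratios. ∎

## VI. Examples and Discussion

### A. Savings on Meshed Grids

**Theorem 5.** Every simple 3-connected planar grid satisfies

$$\lceil n/(k+1)\rceil\le\mu_k\le\lceil6n/(k+1)\rceil .$$

*Proof.* The lower bound is (5).

Gao and Richter [16] proved that such a graph has a closed walk visiting each bus once or twice. The steps that reach a new bus form a spanning tree $T$. Let $s=\lfloor k/6\rfloor+1\ge K/6$. Protect the first of these steps and every $s$-th one after it. This uses at most $\lceil6n/K\rceil$ meters.

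Let $\varnothing\ne Z\subseteq\bar P$, and let $X$ be the set of buses touching both $Z$ and $\bar Z$. Each maximal run of the walk inside $Z$ contains at most $s-1$ steps that reach a new bus. Each run has two ends in $X$, and each bus accounts for at most two ends. Hence

$$n-r(\bar Z)\le|T\cap Z|\le(s-1)|X|\le k|X|/6 .$$

By (2), it remains to show that $\lambda(Z)\ge|X|/6$. This is clear for $|X|\le6$, since $\lambda(Z)\ge1$.

Suppose $|X|>6$. Let $\gamma$ be the total number of components of the two subgraphs formed by $Z$ and $\bar Z$, ignoring isolated buses. Then $\lambda(Z)=|X|-\gamma+1$. By 3-connectivity, each component contains at least three buses of $X$, or is a single line with both ends in $X$. Every bus of $X$ lies in exactly two components. These are not both single lines, since all degrees are at least three. Distributing one unit from each component equally among its buses in $X$ gives $\gamma\le(\frac12+\frac13)|X|$. ∎

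Some meshing is necessary. On a ring with $k<n$, condition (4) allows at most $k+1$ unprotected lines, so $\mu_k=n-k$.

### B. The 6-bus System

The lower bound $\lceil n/K\rceil$ is attained by every cone whose base graph has a Hamiltonian path. Cut the path into $\lceil n/K\rceil$ pieces of at most $K$ buses, and protect one spoke in each piece. A piece that meets $W$ contains at most $k$ buses of $W$ and at least one bus of $\Gamma(W)$. So Lemma 5 applies.

The 6-bus test system [18] is such a cone, with center 2 and path 1–4–5–3–6. With full deployment and generic reactances, its exact values are as follows.

| MTD stages $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Protected meters needed | 5 | 3 | 2 | 2 | 1 |

## VII. Conclusion and Future Work

In the noiseless DC model with constant injections and generic reactances, MMTD remains effective against a fully informed attacker once suitable meters are protected. The fewest such meters can be approximated within a constant factor for every topology, deployment and number of stages. Exact optimization is already NP-hard for two stages.

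Like the theory in [3], these results concern exact ranks, and we have run no simulations. By (3), the strength of the detection signal depends on the singular values of $\mathbf Y_{PD_i}$, which our algorithm does not control. Placement under noise, load drift and the AC model remains open, as does the best constant in Theorem 2.
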